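# First Order GANs Can Cycle Forever: A Classification of Two-Point Critic Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

A GAN moves its generator along the gradient of a trained critic, in the hope that this lowers a divergence. The First Order GAN of Seward et al. (2018) was designed to secure this by penalizing the critic's difference quotients between real and generated samples. We determine how far any penalty of this kind can go. For convex two-point penalties in dimension at least two, under a mild regularity condition, one of three things happens. The optimal critic is an entropic transport potential, or the generated samples do not interact, or training with exactly optimal critics can run around a closed loop forever. In the last case no loss function of any kind is being minimized. That case contains the First Order GAN, quadratically regularized transport, and every penalty in the class whose divergence is equivalent to the Wasserstein distance. Two data points suffice for the loop. Finally, a temperature that depends on the target removes the obstruction: for disjoint supports we obtain exact steepest descent for a divergence within a factor $1+\delta$ of the Wasserstein distance.

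## 1 Introduction

Generative adversarial networks fit a distribution $\mathbb Q_\theta$ to a target $\mathbb P$ by training a critic $f$ and moving $\theta$ along $\nabla_\theta\mathbb E_{\mathbb Q_\theta}[f]$. In the Wasserstein GAN (Arjovsky et al., 2017) the critic must be 1-Lipschitz. In practice the constraint is replaced by a penalty. The penalty is sampled from $\mathbb Q_\theta$, and the generator update ignores this dependence on $\theta$.

Seward et al. (2018) asked for a penalty under which the update is nevertheless the direction of steepest descent. They proposed $\lambda(f(x)-f(y))^2/\|x-y\|$, for independent $x\sim\mathbb P$ and $y\sim\mathbb Q_\theta$. A second term, which fixes the critic's gradient, gives their First Order GAN (FOGAN). They assert that its update approximates steepest descent, but do not bound the error.

One might hope to bound that error, or to remove it with a better function of $f(x)-f(y)$ and $\|x-y\|$. We ask for much less: for which such penalties does the update decrease *anything*? Informally, the answers are these.

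- **A.** Outside two explicit families, every penalty admits a periodic generator whose update always points forward.
- **B.** The FOGAN admits such a generator, with its gradient term and its stretched sampling included.
- **C.** Neither exceptional family gives a divergence equivalent to the Wasserstein distance.
- **D.** Exact steepest descent and Wasserstein equivalence become compatible once the penalty may depend on the target.

Section 2 fixes the class of penalties, and Section 3 derives our requirement from earlier work. Section 4 states A and B, Section 5 states C, and Section 6 states D. Section 7 gives an example in closed form. Proofs of the theorems are in the Appendix.

## 2 Notation and Standing Assumptions

We work in $\mathbb R^n$ with $n\ge2$, write $\tau_W$ for the 1-Wasserstein distance, and keep both assumptions of Seward et al.

**Assumption 1 (Generator).** The parameter $\theta$ ranges over an open subset of a Euclidean space. $\mathbb Q_\theta$ is the law of $g(\theta,z)$, where the noise $z$ has bounded support and $g$ is locally Lipschitz and differentiable in $\theta$.

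**Assumption 2 (Supports).** The target and each generated distribution have compact, disjoint supports.

Throughout, $x\sim\mathbb P$ and $y\sim\mathbb Q$ are independent. We write $t=f(x)-f(y)$ for the critic's *gap* and $\rho=\|x-y\|$. Suppose a penalty reads the critic only at $x$ and $y$, and is unchanged by rigid motions and by adding a constant to $f$. Then it is a function of $(t,\rho)$.

**Definition 1 (Two-Point Penalty).** A two-point penalty is a function $\phi:\mathbb R\times(0,\infty)\to\mathbb R$ with these properties.

1. $\phi$ is convex in $t$, and both $\phi$ and $h=\partial_t\phi$ are continuous.
2. There is a smooth function $c$, bounded below and with $c'>0$, such that $h(c(\rho),\rho)=1$.
3. On an open set $U$ containing the curve $t=c(\rho)$, the function $h$ is smooth and $h_t>0$.

Its divergence is
$$\tau_\phi(\mathbb P\Vert\mathbb Q)=\sup_{f\in C(\mathbb R^n)}\tau_\phi(\mathbb P\Vert\mathbb Q;f),\qquad \tau_\phi(\mathbb P\Vert\mathbb Q;f)=\mathbb E[\,t-\phi(t,\rho)\,].$$

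The number $c(\rho)$ is the optimal gap between two Dirac measures, so condition 2 says that this gap grows with their distance. We abbreviate $c(x,y)=c(\|x-y\|)$ and put
$$K(s)=h_t(s,c^{-1}(s)),\qquad s\in I=c((0,\infty)).$$
Restricting to $C^1$ critics would not change $\tau_\phi$. We allow continuous ones in order to cover hinge penalties.

**Definition 2 (Update and Cycle).** The update given by a critic $f$ at $\theta$ is
$$u(\theta,f)=\nabla_\vartheta\mathbb E_{\mathbb Q_\vartheta}[f]\big|_{\vartheta=\theta}.$$
A *cycle* consists of a target, a generator periodic in $\theta\in\mathbb R$, and a constant $u_0>0$. At every $\theta$ an optimal critic must exist, and every optimal critic must satisfy $u(\theta,f)\ge u_0$.

Some gaps never occur at an optimum, and the penalty cannot be pinned down there. The relevant range turns out to be the following.

**Definition 3 (Relevant Gaps).** $J(\rho)$ is the closure of the set of values of
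$$\Lambda=c(x,y')+c(x',y)-c(x',y')$$
over all points with $\|x-y\|=\rho$ and $\{x,x'\}\cap\{y,y'\}=\emptyset$.

This set is an interval containing $c(\rho)$ (Lemma 4). For $c(\rho)=\rho$ it is $[-\rho,\infty)$, by the triangle inequality.

## 3 A Minimal Requirement Suggested by Related Work

Building on the adversarial divergences of Liu et al. (2017), Seward et al. list four requirements:

1. The divergence is strict and equivalent to $\tau_W$.
2. The admissible critic parameters form a convex set, as they do for an unconstrained critic.
3. The update is well defined.
4. The gradient of the divergence is approximately a fixed multiple of the update.

Their Lemma 8 concerns the failure of the fourth for the WGAN-GP (Gulrajani et al., 2017). A failure of proportionality, however, leaves open that the update still descends the divergence, or descends some other one.

Non-convergence is familiar when critic and generator take gradient steps together (Mescheder et al., 2018). There the critic lags behind the generator, and Li et al. (2018) exhibit a model in which an optimal critic restores convergence. Our critics are always optimal.

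Two-point penalties also arise as duals of regularized transport, both entropic (Genevay et al., 2016) and quadratic (Blondel et al., 2018). Sanjabi et al. (2018) obtain correct generator gradients for both by using the transport plan. In the entropic case the potential alone suffices (Feydy et al., 2019; Houdard et al., 2021). The entropic case of our theorem is therefore known in the direction of sufficiency. The converse is new, to our knowledge.

The closest classification we know is that of Franz et al. (2026). They show that drifting fields generally have curl in sample space, with the Gaussian as the exception among radial kernels. Our field $\nabla f$ never has curl, and the obstruction lies in how $f$ varies with $\mathbb Q$. Also, a field that is not a gradient may still decrease some loss, and we want to exclude this too. We are led to the following.

**Requirement 0 (No Cycles).** The penalty admits no cycle.

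On a cycle, any continuous loss $L(\mathbb Q_\theta)$ has a minimum, and the update moves the generator away from it. Requirement 0 is thus necessary for every version of the fourth requirement that guarantees descent.

The link between integrability and the absence of such loops goes back to Carathéodory (1909) in thermodynamics and to Ville in consumer theory (see Hurwicz & Richter, 1979). We borrow this idea. The loop in our proof is modeled on a Carnot cycle.

## 4 Penalties Without Cycles

**Theorem 1.** *For a two-point penalty $\phi$ the following are equivalent.*

*(i) There is no cycle.*

*(ii) There is no cycle in which $\mathbb P$ has two atoms and $\mathbb Q_\theta$ is a mixture, with fixed weights, of two smoothly translated smooth densities supported on balls.*

*(iii) For some $w>0$, one of the following formulas holds for all $\rho>0$ and $t\in J(\rho)$:*
$$h(t,\rho)=1+\frac w\beta\left(e^{\beta(t-c(\rho))}-1\right)\quad\text{with a constant }\beta\ne0,\tag{E}$$
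$$h(t,\rho)=1+w\int_{c(\rho)}^te^{\kappa s}\,ds\quad\text{with a constant }\kappa\in\mathbb R.\tag{N}$$

*(iv) For every $\mathbb P$ there is a functional $L$ such that, for every generator and every $\theta$, some smooth optimal critic satisfies $u(\theta,f)=-\nabla_\theta L(\mathbb Q_\theta)$.*

*Proof.* See Appendix A. ∎

There is no middle ground: an update that never cycles is an exact gradient.

In the *entropic* family (E), $L$ is the entropic transport cost for $c$ at temperature $1/\beta$. If $\beta<0$, it is minus the corresponding cost for $-c$ at temperature $1/|\beta|$. In the *non-interacting* family (N), $L(\mathbb Q)=\mathbb E_{\mathbb Q}[V]$ with
$$V(y)=\kappa^{-1}\log\mathbb E_x\, e^{\kappa c(x,y)},\tag{1}$$
read as $\mathbb E_x c(x,y)$ when $\kappa=0$. Each generated sample then descends a fixed potential, regardless of the others.

**Table 1.** Some two-point penalties. Both (E) and (N) have $K$ constant or exponential, and $h$ strictly increasing on $J(\rho)$.

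| Penalty $\phi$ | Source | Cycles | Reason |
|---|---|---|---|
| $\lambda t^2/\rho$ | Seward et al. (2018); Su (2018) | yes | $K(s)=1/s$ |
| $\lambda\lvert t\rvert^r/\rho^{r-1}$, $r>1$ | | yes | $K(s)=(r-1)/s$ |
| $\lambda(\lvert t\rvert/\rho-1)_+^2$ | Petzka et al. (2018) | yes | $K(s)\to\infty$ as $s\to0$ |
| $(t-\rho)_+^2/(2\varepsilon)$ | quadratic transport | yes | $h=0$ on $[\varepsilon-\rho,\rho]\subset J(\rho)$ for $\rho>\varepsilon/2$ |
| $\varepsilon e^{(t-\rho)/\varepsilon}$ | entropic transport | no | type (E) |
| $(t-\rho)^2/(2\varepsilon)$ | | no | type (N) |

Write $\tau_P$ for the divergence in the first row. The FOGAN objective, for $f\in C^1$, is
$$\tau_F(\mathbb P\Vert\mathbb Q;f)=\tau_P(\mathbb P\Vert\mathbb Q;f)-\mu\,\mathbb E_y\left(\|\nabla f(y)\|-\frac{\|\mathbb E_x[(x-y)\,t/\rho^3]\|}{\mathbb E_x[1/\rho]}\right)^2 .$$
Its critic is trained against the stretched distribution $\mathbb Q'_\theta$. This is the law of $(1-\zeta)y+\zeta x$, with $\zeta$ independent and uniform on $[0,\varepsilon]$. Neither modification prevents cycling.

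**Corollary 1.** *For all $\lambda,\mu>0$ there are a two-point target, a periodic generator and $u_0>0$ such that the following holds for all sufficiently small $\varepsilon$. At every $\theta$, optimal critics for $\tau_F(\mathbb P\Vert\mathbb Q'_\theta)$ exist, and each gives an update of at least $u_0$. This holds whether the update is computed with $\mathbb Q_\theta$ or with $\mathbb Q'_\theta$.*

*Proof.* See Appendix A. ∎

Theorem 2 of Seward et al. rests on the relation $\nabla_\theta\tau_F\approx-u/2$ of their Lemma 7. At a minimum of $\theta\mapsto\tau_F(\mathbb P\Vert\mathbb Q'_\theta)$ in Corollary 1, the error in this relation is the whole of $u/2$. No general bound on the relative error below 1 is possible.

The generators here are constructed, so we make no claim about how often practical networks cycle. Gradient penalties that change the optimal value, such as that of the WGAN-GP, lie outside Definition 1.

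## 5 Wasserstein Equivalence Forces Cycles

It remains to ask whether (E) or (N) can meet the first requirement. There is some room to try. Adding a function of $\rho$ to $\phi$ changes the divergence but not the critics, and $\phi$ is free outside $J(\rho)$.

We use only the following consequence of the first requirement.

> **(W)** If $\mathbb P$ has at most two atoms, then $\inf_{\mathbb Q}\tau_\phi(\mathbb P\Vert\mathbb Q)$, taken under Assumption 2, is finite and is not attained. It is the limit of $\tau_\phi(\mathbb P\Vert\mathbb Q_k)$ whenever $\tau_W(\mathbb P\Vert\mathbb Q_k)\to0$.

**Theorem 2.** *Every two-point penalty that satisfies (W) has a cycle with a two-point target.*

*Proof.* See Appendix A. ∎

No two-point penalty can therefore complete the program of Seward et al., even if steepest descent is weakened to descent of an arbitrary loss.

## 6 Adaptive Temperature Divergence

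The FOGAN's gradient term already contains expectations over $\mathbb P$. If the main penalty may depend on $\mathbb P$ as well, Theorem 1 suggests keeping the exponential and lowering its temperature near the data. Pointwise temperatures were used for a different purpose by Van Assel et al. (2023).

Let $D(y)=\operatorname{dist}(y,\operatorname{supp}\mathbb P)$, and let $m(r)=\inf_{x\in\operatorname{supp}\mathbb P}\mathbb P(B(x,r))$, which is positive by compactness. Given $\delta>0$, choose a smooth function $T$ on $\{D>0\}$ with
$$0<T(y)\le\frac{\delta D(y)}{2\log\big(e/m(\delta D(y)/4)\big)}.\tag{2}$$
The right side is locally bounded away from zero, so a partition of unity provides such a $T$.

**Definition 4 (Adaptive Temperature Divergence).** For $f\in C^1(\mathbb R^n)$ put $f^T(y)=T(y)\log\mathbb E_x\, e^{(f(x)-\rho)/T(y)}$. With $\mu>0$, let
$$\tau_T(\mathbb P\Vert\mathbb Q)=\sup_{f\in C^1}\ \mathbb E\Big[t-T(y)\big(e^{(t-\rho)/T(y)}-1\big)-\mu\|\nabla f(y)-\nabla f^T(y)\|^2\Big].$$

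**Theorem 3.** *Under Assumptions 1 and 2, optimal critics for $\tau_T$ exist, and*
$$\tau_W(\mathbb P\Vert\mathbb Q)\le\tau_T(\mathbb P\Vert\mathbb Q)\le(1+\delta)\,\tau_W(\mathbb P\Vert\mathbb Q).$$
*The map $\theta\mapsto\tau_T(\mathbb P\Vert\mathbb Q_\theta)$ is differentiable, and every optimal critic satisfies $u(\theta,f)=-\nabla_\theta\tau_T(\mathbb P\Vert\mathbb Q_\theta)$.*

*Proof.* See Appendix A. ∎

So all four requirements hold on pairs with disjoint supports, the fourth with equality. Given an optimal critic, the mini-batch average of $\nabla_\theta f(g(\theta,z))$ is an unbiased estimate of the steepest descent direction. Like Seward et al., we assume that the optimal critic is available and do not analyze how to learn it.

## 7 A Worked Example

For $\tau_P$ there is a cycle-like motion that can be computed by hand. Take $n=2$ and $\lambda=1/2$, and let $\mathbb P$ be uniform on the unit circle. Let $y_1,y_2$ be linearly independent with $\|y_1\|=\|y_2\|\ne1$. Fix $q\in(0,1)$ with $q\ne1/2$, and let $\mathbb Q_\theta$ be $q\delta_{y_1}+(1-q)\delta_{y_2}$ rotated by the angle $\theta$. Every rotation invariant divergence is constant in $\theta$.

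By symmetry it suffices to compute at $\theta=0$. On the circle put
$$k_j(x)=\frac1{\|x-y_j\|},\qquad S=qk_1+(1-q)k_2,\qquad\sigma=\frac{qk_1}S .$$
The optimality equations (3) below are solved by
$$f(y_2)=0,\qquad f(y_1)=b=\frac{q\,\mathbb E_x[(k_1-k_2)/S]}{\mathbb E_x[\sigma k_2]},\qquad f(x)=\frac1S+b\sigma .$$
The quantity $\mathbb E_x[(k_1-k_2)/S]$ vanishes at $q=1/2$ by reflection, and it is strictly decreasing in $q$. Hence $b\ne0$.

The first order critic of Seward et al. extends these values near $y_1,y_2$ by $f(y)=(\mathbb E_x[f(x)/\rho]-1)/\mathbb E_x[1/\rho]$. The denominator has one value $Z$ on the whole circle of radius $\|y_1\|$. Transferring the rotation from $y$ to $x$ gives
$$u=\frac1{2\pi Z}\oint S\,df=\frac b{2\pi Z}\oint S\,d\sigma .$$

The pair $(\sigma,S)$ determines $\langle x,y_1\rangle$ and $\langle x,y_2\rangle$, and hence $x$. It therefore traces a simple closed curve, and the last integral is, up to sign, the enclosed area. The update is a nonzero constant, and the generator spins forever.

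## Appendix A: Proofs

**Proof of Theorem 1.** The implications follow from the lemmas below.

- (i) ⇒ (ii) is immediate.
- (ii) ⇒ (iii). Lemma 2 turns the absence of cycles into a linear relation. Lemma 3 finds its coefficients, and Lemma 5 solves it.
- (iii) ⇒ (iv) is Lemma 7.
- (iv) ⇒ (i). For a periodic generator, Rolle's theorem gives a zero of the derivative of $L(\mathbb Q_\theta)$. There some optimal critic has $u=0$. ∎

The first lemma extends the sufficiency part of Lemma 2 in Seward et al.

**Lemma 1 (optimality).** *Suppose a continuous $f$ satisfies*
$$\mathbb E_x\,h(t,\rho)=1\ \text{ for all }y\in\operatorname{supp}\mathbb Q,\qquad \mathbb E_y\,h(t,\rho)=1\ \text{ for all }x\in\operatorname{supp}\mathbb P.\tag{3}$$
*Then $f$ is optimal. Every optimal critic has the same gap as $f$ at each pair in $\operatorname{supp}\mathbb P\times\operatorname{supp}\mathbb Q$ with $(t,\rho)\in U$.*

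*Proof.* Let $\tilde f$ have gap $\tilde t$. The difference $\tilde t-t$ is a function of $x$ minus a function of $y$, so (3) gives $\mathbb E[(h(t,\rho)-1)(\tilde t-t)]=0$. Therefore
$$\tau_\phi(\mathbb P\Vert\mathbb Q;f)-\tau_\phi(\mathbb P\Vert\mathbb Q;\tilde f)=\mathbb E\big[\phi(\tilde t,\rho)-\phi(t,\rho)-h(t,\rho)(\tilde t-t)\big].$$
The integrand is continuous and nonnegative. It is positive wherever $(t,\rho)\in U$ and $\tilde t\ne t$. ∎

We now set up two-point targets. Fix $x_1\ne x_2$ and $\omega>0$, and let $\mathbb P=(\omega\delta_{x_1}+\delta_{x_2})/(1+\omega)$. For $z\notin\{x_1,x_2\}$ put
$$\rho_i(z)=\|x_i-z\|,\qquad c_i=c\circ\rho_i,\qquad\alpha=c_1-c_2.$$
If $f(x_1)=a$ and $f(x_2)=0$, the first equation in (3) for $b=f(z)$ reads
$$\omega\big(h(a-b,\rho_1(z))-1\big)+h(-b,\rho_2(z))-1=0.\tag{4}$$
The left side is nonincreasing in $b$. Since $h(t,\rho)-1$ has the sign of $t-c(\rho)$, solutions exist, and all of them lie between $a-c_1(z)$ and $-c_2(z)$.

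Call $(a,z)$ *regular* if some solution has $(-b,\rho_2(z))\in U$. The solution is then unique. Denote it by $F(a,z)$, and put
$$H(a,z)=h\big(a-F(a,z),\rho_1(z)\big)-1.$$
Solutions are locally bounded and (4) is continuous. Hence the regular set is open, and $F$ and $H$ are continuous on it. The second equation in (3) becomes, at both $x_1$ and $x_2$,
$$\mathbb E_{y\sim\mathbb Q}\,H(a,y)=0.\tag{5}$$

Where both arguments of $h$ in (4) lie in $U$, the implicit function theorem shows that $F$ and $H$ are smooth, with
$$F_a=\frac{\omega R}{1+\omega R},\qquad R=\frac{h_t(a-F,\rho_1)}{h_t(-F,\rho_2)},\qquad H_a>0.\tag{6}$$
This applies near every point $(\alpha(y),y)$. At such a point $F=-c_2(y)$ and $H=0$.

**Lemma 2 (the loop).** *Assume (ii). Let $y_0$ lie off the line through $x_1,x_2$, and put $a_0=\alpha(y_0)$. There are constants $A,B,C$ with the following property. If a smooth path $\gamma$ joins $y_0$ to $z_1$, and $(a_0,z)$ is regular for all $z$ on $\gamma$, then $F_a(a_0,z_1)$ exists and*
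$$F_a(a_0,z_1)=A\,H(a_0,z_1)+B\,F(a_0,z_1)+C.\tag{7}$$

*Proof.* We use a heavy bump to control $a$, and carry a light bump along $\gamma$ at one value of $a$ and back at another.

*Coordinates for the heavy bump.* Let $\Psi'=K$ and $S=\omega\Psi(c_1)+\Psi(c_2)$. On the curve $t=c(\rho)$ we have $h_\rho=-c'h_t$. Differentiating (4) in the space variable therefore gives
$$(\nabla F)(\alpha(y),y)=-\frac{\nabla S(y)}{\omega K(c_1(y))+K(c_2(y))}.\tag{8}$$
At $y_0$ the vectors $\nabla c_1,\nabla c_2$ are independent, and hence so are $\nabla\alpha,\nabla S$. Thus there is a smooth map $Y(a,\sigma)$, defined near $(a_0,0)$, with
$$Y(a_0,0)=y_0,\qquad\alpha(Y)=a,\qquad S(Y)=S(y_0)+\sigma.$$
Evaluating at $(a,Y(a,0))$, define the smooth functions
$$M(a)=\omega K(c_1)+K(c_2)>0,\qquad N(a)=-M(a)\,\frac{\langle\nabla F_a,Y_a\rangle}{H_a}.$$

*The light bump.* Let $\xi$ be a random vector whose density is smooth and is positive exactly on the open unit ball. Take $a_1$ close to $a_0$ and $\delta>0$ small. Then $(a,z)$ is regular whenever $a$ lies between $a_0$ and $a_1$ and $z$ is within $2\delta$ of $\gamma$. Put
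$$\bar F(a,z)=\mathbb E F(a,z+\delta\xi),\qquad\bar H(a,z)=\mathbb E H(a,z+\delta\xi).$$
The functions $\bar F$, $\nabla\bar F$ and $\bar H$ are continuous. Let $(a(\theta),z(\theta))$ be a smooth loop of period 1, with $a$ between $a_0$ and $a_1$ and $z$ on $\gamma$. Set
$$\nu(\theta)=N(a)\bar H(a,z)\,\dot a+M(a)\langle\nabla\bar F(a,z),\dot z\rangle .$$

*Claim: $\int_0^1\nu=0$.* Suppose not. After reversing the loop if necessary, the integral is positive. Approximate $\nu-\int\nu$ uniformly by a smooth periodic function of mean zero. Its primitive is a smooth periodic $\sigma$ with $\nu-\dot\sigma>0$ everywhere.

For small $q>0$ put $y(\theta)=Y(a(\theta),q\sigma(\theta))$ and
$$\mathbb Q_\theta=\frac1{1+q}\operatorname{Law}\big(y(\theta)+q^2\xi\big)+\frac q{1+q}\operatorname{Law}\big(z(\theta)+\delta\xi\big).$$
This generator satisfies both assumptions. All error terms below are uniform in $\theta$ as $q\to0$.

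Since $H(a(\theta),y(\theta))=0$, for bounded $r$ we have
$$(1+q)\,\mathbb E_{\mathbb Q_\theta}H(a+qr,\cdot)=q\big(H_a\,r+\bar H(a,z)\big)+o(q),$$
with $H_a$ evaluated at $(a,Y(a,0))$. By the intermediate value theorem, (5) has a root
$$a^*=a-q\,\bar H(a,z)/H_a+o(q).$$

Extend the values $a^*$ at $x_1$, $0$ at $x_2$, and $F(a^*,\cdot)$ on $\operatorname{supp}\mathbb Q_\theta$ to a continuous critic. By Lemma 1 it is optimal. All pairs containing $x_2$ lie in $U$, as do the pairs joining $x_1$ to the heavy bump. So every optimal critic takes these same values, up to one additive constant.

The density of $\mathbb Q_\theta$ is smooth, and its $\theta$-derivative vanishes off its support. The update of every optimal critic therefore exists and satisfies
$$(1+q)\,u=\mathbb E\langle\nabla F(a^*,y+q^2\xi),\dot y\rangle+q\langle\nabla\bar F(a^*,z),\dot z\rangle.$$
Expand the first term around $(a,y)$. By (8), $\langle\nabla F(a,y),\dot y\rangle=-q\dot\sigma/M(a)+O(q^2)$. Also $\dot y=Y_a\dot a+O(q)$. Inserting the formula for $a^*$ yields
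$$(1+q)\,u=\frac q{M(a)}\,(\nu-\dot\sigma)+o(q).$$
For small $q$ this is a cycle, contrary to (ii). The claim follows.

*The rectangle.* Apply the claim to the loop
$$(a_0,y_0)\to(a_1,y_0)\to(a_1,z_1)\to(a_0,z_1)\to(a_0,y_0),$$
parametrized smoothly by pausing at the corners. After integrating, let $\delta\to0$. This gives
$$\Big[M(a)\big(F(a,z_1)-F(a,y_0)\big)\Big]_{a_0}^{a_1}=\int_{a_0}^{a_1}N(a)\big(H(a,z_1)-H(a,y_0)\big)\,da.$$
The integrand is continuous, and $M$ and $F(\cdot,y_0)$ are smooth near $a_0$. Hence $F(\cdot,z_1)$ is differentiable at $a_0$. Differentiating gives (7), with $A=N(a_0)/M(a_0)$, $B=-M'(a_0)/M(a_0)$, and $C$ independent of $z_1$. ∎

**Lemma 3 (the coefficients).** *Assume (ii). There are constants $w>0$, $\kappa$ and $\ell$, depending only on $\phi$, such that $K(s)=we^{\kappa s}$ and $\kappa\ell=0$. In Lemma 2,*
$$A=\frac{\omega\ell}{1+\omega},\qquad B=0,\qquad C=\frac{\omega e^{\kappa a_0}}{1+\omega e^{\kappa a_0}}.$$

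*Proof.* On the curve $t=c(\rho)$ we have $h_\rho\ne0$. So near each point of $I\times\{0\}$, the equation $h(s,\rho)=1+\eta$ has a smooth solution $\rho=\varrho(s,\eta)$ with $\varrho(s,0)=c^{-1}(s)$. Define smooth functions $\ell,j$ on $I$ by
$$\chi(s,\eta):=h_t(s,\varrho(s,\eta))=K(s)\big(1+\ell(s)\eta+j(s)\eta^2+O(\eta^3)\big).$$

Take any $s_1,s_2\in I$, and choose a nondegenerate triangle $x_1x_2y_0$ with $c_i(y_0)=s_i$. Then $a_0=s_1-s_2$. For $(s,\eta)$ near $(s_2,0)$ there is a point $z$ near $y_0$ with
$$\rho_1(z)=\varrho(a_0+s,\eta),\qquad\rho_2(z)=\varrho(s,-\omega\eta).$$
At this point $F(a_0,z)=-s$ and $H(a_0,z)=\eta$. By (6) and (7),
$$\frac{\omega R}{1+\omega R}=A\eta-Bs+C,\qquad R=\frac{\chi(a_0+s,\eta)}{\chi(s,-\omega\eta)}.\tag{9}$$
All second derivatives of the left side vanish. With primes denoting derivatives in either one of the two variables, we get
$$(1+\omega R)R''=2\omega R'^2\quad\text{at }(s_2,0),\text{ for every }\omega>0.\tag{10}$$

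*Derivatives in $s$.* At $\eta=0$, the ratio $R=K(a_0+s)/K(s)$ does not depend on $\omega$. Letting $\omega\to0$ in (10) gives $R''=0$, and then $R'=0$. Thus $K'/K$ has the same value at $s_1$ and $s_2$. It follows that $K(s)=we^{\kappa s}$, and that $R(s,0)=R_0:=e^{\kappa a_0}$.

*The mixed derivative.* At $\eta=0$ we have $R_\eta=R_0(\ell(a_0+s)+\omega\ell(s))$. So (9) gives $\ell'(s_1)+\omega\ell'(s_2)=0$ for all $\omega$. Hence $\ell$ is constant.

*Derivatives in $\eta$.* At $s=s_2$,
$$R/R_0=1+(1+\omega)\ell\,\eta+\big(j(s_1)-\omega^2j(s_2)+\omega(1+\omega)\ell^2\big)\eta^2+O(\eta^3).$$
Equation (10) becomes
$$(1+\omega R_0)\big(j(s_1)-\omega^2j(s_2)+\omega(1+\omega)\ell^2\big)=\omega R_0(1+\omega)^2\ell^2.$$
Letting $\omega\to0$ shows that $j\equiv0$. What remains is $\ell^2(1-R_0)=0$, and choosing $s_1\ne s_2$ gives $\kappa\ell=0$.

The values of $A,B,C$ can now be read from (9). For $A$, use that $R_0=1$ whenever $\ell\ne0$. ∎

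**Lemma 4 (relevant gaps).** *Fix $x,y$ at distance $\rho$. Call $(x',y')$ generic if $x'\notin\{x,y\}$ and $y'$ is off the line through $x,x'$. The values of $\Lambda$ at generic pairs form an interval with closure $J(\rho)$, and $c(\rho)\in J(\rho)$.*

*Proof.* These values are
$$c(r_1\|x-x'\|)-c(r_2\|x-x'\|)+c(x',y).$$
Here $(r_1,r_2)$ ranges over the convex set $|r_1-r_2|<1<r_1+r_2$, and $x'$ over the connected set $\mathbb R^n\setminus\{x,y\}$. So the values form an interval. Generic pairs are dense, which identifies its closure. Taking $x'=x$ gives $\Lambda=c(\rho)$. ∎

**Lemma 5.** *Statement (ii) implies (iii).*

*Proof.* Fix $x,y$ at distance $\rho$ and a generic pair $(x',y')$. Put $x_1=x$, $x_2=x'$ and $s=c_2(y)$, so that $\Lambda=\alpha(y')+s$.

Choose a closed ball around $y'$ that misses the line through $x_1,x_2$. Since $\nabla\alpha(y')\ne0$, the image of this ball under $\alpha$ contains a compact interval $\mathcal A$ with $\alpha(y')$ in its interior. Choose a compact set $\mathcal C\subset\mathbb R^n\setminus\{x_1,x_2\}$ containing a smooth path from each point of the ball to $y$.

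On $\mathcal A\times\mathcal C$ the solutions of (4) are bounded uniformly in $\omega$. As $\omega\to0$ they satisfy $h(-b,\rho_2)-1=O(\omega)$, so $-b\to c_2(z)$ uniformly. Thus all of $\mathcal A\times\mathcal C$ is regular for small $\omega$. Lemmas 2 and 3 then apply at every $a\in\mathcal A$, and give
$$F_a(a,y)=\frac{\omega e^{\kappa a}}{1+\omega e^{\kappa a}}+\frac{\omega\ell}{1+\omega}H(a,y).\tag{11}$$

As $\omega\to0$, $H(a,y)$ tends uniformly to $H^0(a)=h(a+s,\rho)-1$. Equation (4) says $h(-F,\rho_2(y))-1=-\omega H$, so
$$\frac{F(a,y)+s}{\omega}\longrightarrow\frac{H^0(a)}{K(s)}.$$
Integrate (11) over a subinterval of $\mathcal A$, divide by $\omega$, and pass to the limit. This shows that $H^0$ is $C^1$ on $\mathcal A$, with $(H^0)'=K(s)(e^{\kappa a}+\ell H^0)$. Put $\beta=w\ell$. Since $\kappa\ell=0$, we obtain
$$h_t(t,\rho)=we^{\kappa t}+\beta\big(h(t,\rho)-1\big)\qquad\text{at }t=\Lambda.$$

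By Lemma 4, $h(\cdot,\rho)$ solves this linear equation on an interval dense in $J(\rho)$. By continuity it agrees with one solution on all of $J(\rho)$. The condition $h(c(\rho),\rho)=1$ identifies that solution. It is (E) if $\beta\ne0$, and (N) if $\beta=0$. ∎

For constant $T$ the next lemma is standard in entropic transport (see Feydy et al., 2019). We give the proof because Theorem 3 needs a variable $T$.

**Lemma 6 (exponential penalties).** *Let $\tilde c(x,y)$ be smooth for $x\ne y$, and let $T>0$ be smooth off $\operatorname{supp}\mathbb P$. Put $G=e^{(t-\tilde c(x,y))/T(y)}$ and*
$$\mathcal T(\mathbb Q)=\sup_{f\in C(\mathbb R^n)}\mathbb E[t-T(y)(G-1)],\qquad a^T(y)=T(y)\log\mathbb E_x\, e^{(a(x)-\tilde c(x,y))/T(y)}.$$
*There is a smooth maximizer $f^*$ with these properties.*

1. *On the supports, $\mathbb E_xG=\mathbb E_yG=1$, and every maximizer equals $f^*$ up to a constant.*
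2. *Near $\operatorname{supp}\mathbb Q$ we have $f^*=(f^*)^T$.*
3. *For $x,x'\in\operatorname{supp}\mathbb P$ we have $|f^*(x)-f^*(x')|\le\sup_{y\in\operatorname{supp}\mathbb Q}|\tilde c(x,y)-\tilde c(x',y)|$.*
4. *For every generator, $\nabla_\theta\mathcal T(\mathbb Q_\theta)=-u(\theta,f^*)$, where $f^*$ is the maximizer for $\mathbb Q_\theta$.*

*Proof.* The supports are disjoint, so a critic amounts to a pair of continuous functions, $a$ on $\operatorname{supp}\mathbb P$ and $b$ on $\operatorname{supp}\mathbb Q$.

For fixed $a$, the unique best $b$ is $a^T$, and the value is $\mathbb E_{\mathbb P}a-\mathbb E_{\mathbb Q}a^T$. For fixed $b$, the unique best $a$ is the solution $b^\sharp(x)$ of $\mathbb E_yG=1$. The function $b^\sharp$ is smooth off $\operatorname{supp}\mathbb Q$. It satisfies the bound in property 3 because $G$ increases with $t-\tilde c$.

Let $\mathcal B$ be a compact neighborhood of $\operatorname{supp}\mathbb Q$ that misses $\operatorname{supp}\mathbb P$. We may restrict $a$ to functions that vanish at a fixed point and satisfy the bound in property 3 with the supremum over $\mathcal B$. This set is compact by Arzelà–Ascoli, so a maximizer exists. Strict concavity in $t$ gives uniqueness. At the maximizer $a=b^\sharp$ and $b=a^T$. Gluing these two smooth functions with cutoffs gives $f^*$, and proves properties 1 to 3.

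For property 4, let $\mathbb Q=\mathbb Q_{\theta_0}$. For $\theta$ near $\theta_0$ the support of $\mathbb Q_\theta$ lies in $\mathcal B$. By compactness and uniqueness, the normalized maximizers $a_\theta$ converge uniformly to $a_{\theta_0}$. Hence $a_\theta^T\to a_{\theta_0}^T$ in $C^1(\mathcal B)$. By optimality,
$$(\mathbb E_{\mathbb Q_{\theta_0}}-\mathbb E_{\mathbb Q_\theta})\,a_{\theta_0}^T\ \le\ \mathcal T(\mathbb Q_\theta)-\mathcal T(\mathbb Q_{\theta_0})\ \le\ (\mathbb E_{\mathbb Q_{\theta_0}}-\mathbb E_{\mathbb Q_\theta})\,a_\theta^T .$$
The two bounds differ by $o(\|\theta-\theta_0\|)$, since $g$ is locally Lipschitz. By dominated convergence, the lower bound has gradient $-u(\theta_0,f^*)$ at $\theta_0$. ∎

**Lemma 7.** *Statement (iii) implies (iv).*

*Proof.* Let $(x',y')$ be an independent copy of $(x,y)$. In each case we construct a critic and check that its gaps lie in $J(\rho)$, where $h$ is known.

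*Case (E).* Apply Lemma 6 with $T=1/|\beta|$ and $\tilde c=\operatorname{sign}(\beta)\,c$. Put $f=\operatorname{sign}(\beta)f^*$ and $L=\operatorname{sign}(\beta)\mathcal T$. Then $G=e^{\beta(t-c)}$, where $t$ is the gap of $f$. Multiplying the two equations in property 1 gives
$$e^{-\beta(f(x)-f(y))}=\mathbb E_{x',y'}\big[G(x',y')\,e^{-\beta\Lambda}\big].$$
The weight $G$ is positive with mean one, and $J(\rho)$ is an interval. So $t\in J(\rho)$. Formula (E) and property 1 now give (3), and $f$ is optimal. Property 4 gives (iv).

*Case (N).* Let $\kappa\ne0$. Take a smooth critic with $f=-V$ near $\operatorname{supp}\mathbb Q$, for $V$ as in (1), and with
$$f(x)=\kappa^{-1}\log\frac{\mathbb E_{y'}e^{\kappa c(x,y')}}{\mathbb E_{x',y'}e^{\kappa c(x',y')}}\quad\text{near }\operatorname{supp}\mathbb P.$$
Then $e^{\kappa t}$ is the average of $e^{\kappa\Lambda}$ with weights proportional to $e^{\kappa c(x',y')}$, so $t\in J(\rho)$. The function $e^{\kappa t}-e^{\kappa c(x,y)}$ has mean zero in $x$ and in $y$ separately, which is (3).

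If $\kappa=0$, take $f=-V$ near $\operatorname{supp}\mathbb Q$ and $f(x)=\mathbb E_{y'}c(x,y')-\mathbb E\,c(x',y')$. Then $t=\mathbb E_{x',y'}\Lambda$, and the same argument applies. In both cases $u=-\nabla_\theta\mathbb E_{\mathbb Q_\theta}V$. ∎

**Proof of Corollary 1.** For $\phi=\lambda t^2/\rho$ we have $K(s)=1/s$. By Lemma 3, statement (ii) fails, so there is a cycle of the kind described in (ii).

Here $U$ can be taken to be the whole domain. Thus $F$ and $H$ are smooth, and $H$ is affine in $a$ with positive slope. For small $\varepsilon\ge0$, equation (5) for $\mathbb Q'_\theta$ therefore has a unique root $a^*(\theta,\varepsilon)$, which is jointly continuous.

Choose a smooth critic with values $a^*$ and $0$ at $x_1$ and $x_2$, equal to $F(a^*,\cdot)$ near $\operatorname{supp}\mathbb Q'_\theta$. By Lemma 1 it is optimal for $\tau_P$. It satisfies $\mathbb E_x[t/\rho]=1/(2\lambda)$ on a neighborhood of that support. Differentiating in $y$ gives
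$$\nabla f(y)\,\mathbb E_x[1/\rho]=\mathbb E_x[(x-y)\,t/\rho^3],$$
so its gradient term vanishes. As in Lemma 5 of Seward et al., this critic is then optimal for $\tau_F$, and every optimal critic for $\tau_F$ is optimal for $\tau_P$.

By Lemma 1, each such critic equals $F(a^*,\cdot)$ plus a constant on $\operatorname{supp}\mathbb Q'_\theta$. This set is a union of balls and contains $\operatorname{supp}\mathbb Q_\theta$. So the critic's gradient there is $\nabla F(a^*,\cdot)$. Both versions of the update are therefore continuous in $(\theta,\varepsilon)$, periodic in $\theta$, and positive at $\varepsilon=0$. Compactness finishes the proof. ∎

**Proof of Theorem 2.** Suppose there is no such cycle. By Theorem 1, (E) or (N) holds.

Let $v(\rho)=\max_t\,(t-\phi(t,\rho))$, the divergence between two Dirac measures at distance $\rho$. The function $v$ is continuous. By (W), it has a finite limit $v_0$ at $0$, and $\Delta=v(1)-v_0>0$.

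Take $x_1,x_2$ at distance 1 and a unit vector $e$ orthogonal to $x_1-x_2$. For $0<\delta\le1$ put $y_i=x_i+\delta e$ and $r=\sqrt{1+\delta^2}$, and let
$$\mathbb P=p\delta_{x_1}+(1-p)\delta_{x_2},\qquad\mathbb Q^\delta=p\delta_{y_1}+(1-p)\delta_{y_2}.$$
Use a critic with $f(y_2)=0$, $f(x_2)=c(\delta)$, $f(x_1)=c(r)$ and $f(y_1)=c(\delta)-c(r)$. Three of its four gaps are individually optimal. The fourth, at $(x_1,y_1)$, is $t_1=2c(r)-c(\delta)$, which is a value of $\Lambda$ and so lies in $J(\delta)$. Hence
$$\tau_\phi(\mathbb P\Vert\mathbb Q^\delta)\ge\big(p^2+(1-p)^2\big)v(\delta)+2p(1-p)\,v(r)-p^2\int_{c(\delta)}^{t_1}\big(h(t,\delta)-1\big)\,dt.$$
The function $c$ is bounded on $(0,\sqrt2]$. By (E) or (N), the integral is at most a constant $C_0$ independent of $p$ and $\delta$. Letting $\delta\to0$ and using (W),
$$\inf_{\mathbb Q}\tau_\phi(\mathbb P\Vert\mathbb Q)\ge v_0+2p(1-p)\Delta-C_0p^2.$$

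Dropping the lighter atom gives instead
$$\tau_\phi(\mathbb P\Vert\delta_{y_2})\le p\,v(r)+(1-p)\,v(\delta)\longrightarrow v_0+p\Delta.$$
For small $p$ these two bounds contradict each other. ∎

**Proof of Theorem 3.** Apply Lemma 6 with $\tilde c=\|x-y\|$. By property 2 the gradient term vanishes at $f^*$. So $f^*$ is optimal and $\tau_T=\mathcal T$.

Any optimal critic $f$ must also maximize the objective of Lemma 6 and have zero gradient term. By property 1, on $\operatorname{supp}\mathbb Q$ we get
$$\nabla f=\nabla f^T=\nabla(f^*)^T=\nabla f^*.$$
The update of a $C^1$ critic depends only on this gradient. Property 4 therefore gives $u=-\nabla_\theta\tau_T$.

For the lower bound, a 1-Lipschitz critic has $G\le1$. Kantorovich–Rubinstein duality then gives $\mathcal T\ge\tau_W$.

For the upper bound, let $a$ be the restriction of $f^*$ to $\operatorname{supp}\mathbb P$. It is 1-Lipschitz by property 3, and
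$$\hat a(y)=\max_{x\in\operatorname{supp}\mathbb P}\big(a(x)-\|x-y\|\big)$$
is a 1-Lipschitz extension of it. Restrict the expectation defining $a^T(y)$ to the ball of radius $r=\delta D(y)/4$ around a maximizing point. By (2),
$$a^T(y)\ge\hat a(y)-2r-T(y)\log\frac1{m(r)}\ge\hat a(y)-\delta D(y).$$
Since $D$ is 1-Lipschitz and vanishes on $\operatorname{supp}\mathbb P$, we have $\mathbb E_{\mathbb Q}D\le\tau_W$. Therefore
$$\tau_T=\mathbb E_{\mathbb P}a-\mathbb E_{\mathbb Q}a^T\le\mathbb E_{\mathbb P}\hat a-\mathbb E_{\mathbb Q}\hat a+\delta\,\mathbb E_{\mathbb Q}D\le(1+\delta)\,\tau_W.\qquad∎$$
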